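# On the exact price of finite preview in constrained time-varying optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least infinite-horizon cost that can be guaranteed with $T\ge2$ steps of model preview is determined exactly, for the class of constrained nonlinear time-varying problems that have finite-horizon minimizers and satisfy given cost-controllability bounds. The minimum is over all policies, with any memory or randomization. It equals the value of a scalar problem with no control input, and it is attained by a receding-horizon policy that chooses when to re-plan. For the class in which the optimal cost-to-go is at most $\gamma$ times the least stage cost, convergence of the stage cost to zero can be guaranteed if and only if $T>\gamma$. The best ratio to the optimal cost is then $1/(1-\lambda^T)$, where $1+\lambda+\dots+\lambda^{T-1}=\gamma$. This ratio is attained without knowledge of $\gamma$. It cannot be improved even for linear-quadratic problems with polyhedral constraints, when the state dimension is unrestricted.

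## I. Introduction

This paper concerns the infinite-horizon problem

$$
\min_u\; J=\sum_{t=0}^{\infty}\ell_t(x_t,u_t),\qquad x_0=\xi,\quad x_{t+1}=f_t(x_t,u_t). \tag{1}
$$

The state and input lie in arbitrary sets. The stage cost $\ell_t$ takes values in $[0,+\infty]$, so state and input constraints are included. An optimal input generally depends on the data $(f_t,\ell_t)$ at all future times. A policy with *preview* $T$ must instead select $u_t$ from $\xi$ and the data up to time $t+T-1$.

For the unconstrained linear-quadratic regulator (LQR), Sun and Cantoni [1] give a preview length that suffices for a receding-horizon policy to meet a performance-loss specification. They list constraints and uncertain data among the next steps. A sufficient length for one scheme leaves open how much preview is actually needed, and how it is best used.

Both questions are answered here under cost controllability, the usual hypothesis for nonlinear receding-horizon control without terminal constraints. It bounds the optimal cost-to-go at each state in terms of the least stage cost at that state. The main contribution, Theorem 2, is a formula for the least cost that any policy with preview $T\ge2$ can guarantee, together with a policy that attains it. The bounds may be nonlinear, horizon dependent, and only local. For the common bound with constant factor $\gamma>1$, it follows that a relative performance loss of at most $\bar\beta>0$ can be guaranteed if and only if

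$$
T\;\ge\;\log\Big(1+\frac1{\bar\beta}\Big)\Big/\log\frac{\gamma(1+\bar\beta)}{\gamma(1+\bar\beta)-1}. \tag{2}
$$

This much preview remains necessary for constrained LQR problems of unrestricted dimension. The optimal ratio is also found when the previewed costs are inexact forecasts, provided that the forecast accuracies are submultiplicative. These converse results concern classes of problems. A particular plant, or the unconstrained LQR subclass, may need less preview.

Receding-horizon approximation of time-varying problems is studied in [2], and for linear systems without constraints in [1], [3]. Analysis under cost controllability is developed in [4]–[9], with local bounds in [10]. For the scheme that re-plans at every step with no terminal penalty, the sharp form of that analysis [7], [8] bounds the ratio to the optimal cost by $1/\alpha_T$, where

$$
\alpha_T=1-\frac{(\gamma-1)^T}{\gamma^{T-1}-(\gamma-1)^{T-1}}. \tag{3}
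$$

Positivity of $\alpha_T$ requires $T$ of order $\gamma\log\gamma$. Applying half of each plan lowers this to about $(2\log2)\gamma$ [8]. The idea of choosing the re-planning time online is taken from [11] and [12], and mere convergence for $T>\gamma$ can already be obtained from the contraction argument of [12]. What distinguishes the present results is the exact optimal cost, and its optimality among all policies. Finer analyses of particular schemes for stationary linear-quadratic problems appear in [13], [14], and lower bounds for disturbance preview with a known model appear in [15]. Hiding the good branch just beyond the horizon, as in Theorem 1, is a familiar device in online search [16].

After the preliminaries, Section II introduces the scalar problem and shows that it limits every policy. A matching policy is constructed in Section III. Section IV treats closed-loop stability, and Section V treats linear bounds and constrained LQR. Synthesis is addressed in Section VI, and Section VII concludes.

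### A. Preliminaries

*Notation.* $\mathbb N$ is the set of positive integers, $\mathbb N_0:=\mathbb N\cup\{0\}$, and $[i:j]$ is the set of integers from $i$ to $j$. The minimum of the empty set is $+\infty$. For a non-negative sequence $a=(a_0,a_1,\dots)$, the partial sums are $S_j(a):=a_0+\dots+a_{j-1}$, with $S_0(a)=0$, and $S_\infty(a)$ is the total. For non-decreasing $g:[0,\infty)\to[0,\infty)$, the $j$-th iterate is $g^j$, with $g^0$ the identity, and

$$
G_k(r):=\sum_{j=0}^{k-1}g^j(r),\qquad k\in\mathbb N\cup\{\infty\}.
$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $g$ be non-decreasing, $r\ge0$ and $k\ge2$. Let $a_0,\dots,a_{k-1}\ge0$ satisfy $a_0\ge r$ and $S_k(a)\le G_k(r)$. If $s$ is the least positive integer with $S_{s+1}(a)\le G_{s+1}(r)$, then $s\le k-1$,*

$$
a_s\le g^s(r),\qquad\text{and}\qquad S_s(a)+G_\infty(a_s)\le G_\infty(r).
$$

**Lemma 2.** *Let $h_2,\dots,h_T:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $h_k(0)=0$. There exists a continuous non-decreasing $g$ with $g(0)=0$ such that, for every $r\ge0$,*

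$$
G_k(r)\le r+h_k(r)\ \text{ for all }k\in[2:T],\ \text{ with equality for some }k. \tag{4}
$$

## II. A scalar reformulation

Fix $T\ge2$. For $k\in\mathbb N\cup\{\infty\}$, let $V_k(t,x)$ be the infimum of the cost of $k$ stages, starting from state $x$ at time $t$. The least stage cost is $\sigma_t(x):=V_1(t,x)$. An input sequence that attains a finite value $V_k(t,x)$ is called a *$k$-step plan*.

Also fix functions $h_k:[0,\infty)\to[0,+\infty]$ for $k\ge2$, such that $h_k(r)$ is non-decreasing in both $r$ and $k$.

**Assumption 1.** For $k\in[1:T]$, a $k$-step plan exists whenever $V_k(t,x)$ is finite.

**Assumption 2.** Whenever $\sigma_t(x)$ is finite,

$$
V_k(t,x)\le\sigma_t(x)+h_k(\sigma_t(x))\qquad\text{for all integers }k\ge2 .
$$

A problem (1) is *admissible* if it satisfies both assumptions.

**Remark 1.** Assumption 2 is the cost-controllability hypothesis of [9], with the bound written as the identity plus a non-decreasing function. Taking $h_k(r)=+\infty$ for large $r$ makes it local. In the lifted LQR problem of [1], the least stage cost is $x'\tilde Q_tx$, and the cost of reaching the origin in one step is at most a uniform multiple $\gamma$ of it. So Assumption 2 holds there with $h_k(r)=(\gamma-1)r$.

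Policies know $T$ and the functions $h_k$. They may have unlimited memory and computing power. They may also depend measurably on a random seed, in which case $J$ denotes the expected cost. The quantity of interest is

$$
\Gamma(v):=\inf_{\text{policies}}\ \sup\{J:\ \text{the problem is admissible and }V_\infty(0,\xi)\le v\}.
$$

It is characterized below in terms of scalar sequences.

**Definition 1.** A *decoy* is a sequence $b=(b_0,b_1,\dots)$ of non-negative real numbers such that

$$
b_{j+1}+\dots+b_{j+k-1}\le h_k(b_j)\qquad\text{for all }j\in\mathbb N_0,\ k\in[2:T]. \tag{5}
$$

With the suprema taken over decoys, define

$$
\Phi(v):=\sup\{S_\infty(b):S_T(b)\le v\},\qquad
\Psi(r):=\sup\{S_\infty(b):b_0\le r\}.
$$

Both functions are non-decreasing, and may take the value $+\infty$. A decoy is a cost sequence that appears consistent with Assumption 2 through every window of length $T$. Any policy can be made to follow any decoy.

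**Theorem 1.** *Given a decoy $b$ and a policy with preview $T$, there is an admissible problem with $V_\infty(0,\xi)\le S_T(b)$ on which the policy incurs the cost $b_t$ at every time $t$, with probability one. In particular, $\Gamma\ge\Phi$.*

*Proof.* Let $x=(z,y_1,\dots,y_T)\in\{0,1\}\times[0,1]^T$, $u\in[0,1]$ and $\xi=(1,0,\dots,0)$. Given numbers $\theta_t\in[0,1]$, put $z^+:=0$ if $y_T=\theta_t$, and $z^+:=z$ otherwise. Define

$$
f_t(x,u):=(z^+,u,y_1,\dots,y_{T-1}),\qquad \ell_t(x,u):=b_tz^+. \tag{6}
$$

Assumption 1 holds because finite-horizon costs take finitely many values. If $z^+=0$, then all present and future costs vanish. If $z^+=1$, then $\sigma_t(x)=b_t$, and the input $u_t=\theta_{t+T}$ makes all costs vanish from time $t+T$ onward. So with $m=\min\{k,T\}$,

$$
V_k(t,x)\le b_t+\dots+b_{t+m-1}\le b_t+h_m(b_t)\le b_t+h_k(b_t).
$$

Thus the problem is admissible for every sequence $\theta$, and $V_\infty(0,\xi)\le S_T(b)$.

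Under the policy, the entry $y_T$ at time $t$ is either zero or the input $u_{t-T}$. It therefore depends only on $\theta_0,\dots,\theta_{t-1}$ and the seed. For a deterministic policy, choose each $\theta_t$ in turn to differ from this entry. For a randomized policy, draw the $\theta_t$ independently and uniformly. A match then has probability zero, so by Fubini's theorem there is a fixed $\theta$ for which a match almost surely never occurs. In both cases $z^+=1$ at all times. ∎

**Remark 2.** Adjoining time to the state makes (6) stationary. So Theorem 1 also limits methods for stationary problems that evaluate the model only along $T$-step predictions from states already visited.

## III. Optimal receding-horizon approximation

Suppose that $\sigma_t(x)$ is finite, and let $K$ be the set of $k\in[1:T]$ for which $V_k(t,x)$ is finite. For each $k\in K$, fix a $k$-step plan, and denote its stage costs by $a^k=(a^k_0,\dots,a^k_{k-1})$. Define

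$$
W(t,x):=\min\{S_s(a^k)+\Psi(a^k_s):\ k\in K,\ s\in[1:k-1]\}. \tag{7}
$$

**Policy A.** Select a minimizing pair $(k,s)$ in (7). Apply the first $s$ inputs of the $k$-step plan, and re-plan at time $t+s$. If $W(t,x)=+\infty$, apply any input.

This policy has preview $T$. Its analysis rests on the next lemma, in which the available plans are merged into a single decoy.

**Lemma 3.** *For an admissible problem with $\sigma_t(x)$ finite, $W(t,x)\le\Psi(\sigma_t(x))$. If $V_T(t,x)$ is finite, then also $W(t,x)\le\Phi(V_T(t,x))$.*

*Proof.* Omit the arguments $(t,x)$, and let $0\le M<W$. Since $V_1=\sigma$, it is enough to construct a decoy $b$ with $S_\infty(b)=M$ and $S_k(b)\le V_k$ for all $k\in[1:T]$.

For each pair $(k,s)$ in (7), the definition of $\Psi$ gives a decoy $b^{k,s}$ such that

$$
b^{k,s}_0\le a^k_s\qquad\text{and}\qquad S_s(a^k)+S_\infty(b^{k,s})>M .
$$

Let $c^{k,s}$ be the sequence $a^k_0,\dots,a^k_{s-1}$ followed by $b^{k,s}$. For $j\in\mathbb N_0$, let $Z_j$ be the least of the following numbers:

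- $M$;
- $S_j(a^k)$, for $k\in K$ with $k\ge j$;
- $S_j(c^{k,s})$, for all pairs $(k,s)$.

Then $Z_0=0$, the sequence $Z$ is non-decreasing, and $Z_j=M$ for large $j$. Further, $Z_k\le V_k$ for $k\in[1:T]$. Put $b_j:=Z_{j+1}-Z_j$. It remains to verify (5), that is,

$$
Z_{j+m}-Z_{j+1}\le h_m(b_j),\qquad j\in\mathbb N_0,\ m\in[2:T].
$$

If $Z_{j+1}=M$, then the left side is zero.

Next, suppose that $Z_{j+1}=S_{j+1}(c)$ for some $c=c^{k,s}$ with $s\le j$. Since $Z_j\le S_j(c)$, it follows that $b_j\ge c_j$. From index $s$ onward $c$ is a decoy, and so

$$
Z_{j+m}-Z_{j+1}\le c_{j+1}+\dots+c_{j+m-1}\le h_m(c_j)\le h_m(b_j).
$$

In every other case, $Z_{j+1}=S_{j+1}(a^k)$ for some $k\in K$ with $k\ge j+1$. If $j\ge1$, then $(k,j)$ is one of the pairs, and $S_{j+1}(c^{k,j})\le S_{j+1}(a^k)$. So $c^{k,j}$ also attains the minimum, and the preceding case applies. If $j=0$, then $\sigma\le a^k_0=Z_1\le V_1=\sigma$. Hence $b_0=\sigma$, and Assumption 2 gives $Z_m-Z_1\le V_m-\sigma\le h_m(b_0)$. ∎

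**Theorem 2.** *For every $v\ge0$,*

$$
\Gamma(v)=\Phi(v).
$$

*Further, Policy A satisfies $J\le\Phi(V_T(0,\xi))$ on every admissible problem with $V_T(0,\xi)$ finite.*

*Proof.* Suppose that $\Phi(V_T(0,\xi))$ is finite, since otherwise the bound on $J$ is trivial. Let $W_i$ be the value of (7) at the $i$-th re-planning time. By Lemma 3, $W_0\le\Phi(V_T(0,\xi))$.

Suppose that $W_i$ is finite and that $(k,s)$ is selected. The cost incurred until the next re-planning time is $S_s(a^k)$, and the least stage cost at that time is at most $a^k_s$. So Lemma 3 gives

$$
W_{i+1}\le\Psi(a^k_s)=W_i-S_s(a^k).
$$

By induction every $W_i$ is finite, and summation yields $J\le W_0$. Since $V_T\le V_\infty$, this shows that $\Gamma\le\Phi$. Theorem 1 gives the reverse inequality. ∎

A finite cost implies that the constraints hold at all times and that the stage cost tends to zero. For a local bound, Theorem 2 identifies the exact sublevel set of $V_\infty$ on which finite cost can be guaranteed.

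**Corollary 1.** *Let $\gamma\ge1$ and $\epsilon>0$. Let $h_k(r)=(\gamma-1)r$ for $r\le\epsilon$, and $h_k(r)=+\infty$ for $r>\epsilon$. For $v>0$, the value $\Gamma(v)$ is finite if and only if $T>\gamma$ and $v\le T\epsilon$. In that case $\Gamma(v)\le v/(1-\gamma/T)$.*

*Proof.* If $T\le\gamma$ or $v>T\epsilon$, then the constant sequence $v/T$ is a decoy, and $\Phi(v)=+\infty$.

Otherwise, let $b$ be a decoy with $S_T(b)\le v$, and put $E_j:=b_j+\dots+b_{j+T-1}$. Suppose that $E_j\le T\epsilon$. Some $i\in[j:j+T-1]$ has $b_i\le E_j/T\le\epsilon$, and then $E_i\le\gamma b_i\le(\gamma/T)E_j$. If $E_j>0$, this forces $i>j$. If $E_j=0$, take $i=j+1$. Repeating from $j=0$ gives windows that cover $\mathbb N_0$, and whose sums contract by the factor $\gamma/T$. Therefore $S_\infty(b)\le v/(1-\gamma/T)$. ∎

## IV. Closed-loop stability

For continuous bounds, the worst decoy is the orbit of a scalar map. This leads to a simpler optimal policy and an exact condition for convergence.

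**Assumption 3.** The functions $h_2,\dots,h_T$ are finite, continuous, and zero at zero.

Fix $g$ as in Lemma 2. For finite $k$, the function $G_k$ is then an increasing bijection of $[0,\infty)$.

**Policy B.** Select $k\in[2:T]$ to minimize $G_k^{-1}(V_k(t,x))$, and call the minimum $\rho$. Let $a$ be the stage costs of a $k$-step plan. Apply its first $s$ inputs, where $s$ is the least positive integer with $S_{s+1}(a)\le G_{s+1}(\rho)$. Re-plan at time $t+s$.

**Theorem 3.** *Let Assumption 3 hold. Given $v\ge0$, put $r_0:=G_T^{-1}(v)$ and $r_{t+1}:=g(r_t)$.*

*(i) $\Gamma(v)=\sum_{t=0}^\infty r_t$.*

*(ii) On every admissible problem with $V_\infty(0,\xi)\le v$, Policy B satisfies $J\le\Gamma(v)$. Its re-planning times are at most $T-1$ apart. The cost incurred from a re-planning time $t$ until the next one is at most $r_t+\dots+r_{t+T-1}$.*

*(iii) There is a policy that drives the stage cost to zero on all of these problems if and only if*

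$$
\text{for each }r\in(0,v/T]\text{ there is }k\in[2:T]\text{ with }h_k(r)<(k-1)r. \tag{8}
$$

*Policy B is such a policy whenever (8) holds.*

*Proof.* Let $\rho_i$ be the value of $\rho$ at the $i$-th re-planning time $t_i$, and let $\sigma$ be the least stage cost there. For the index $k$ that gives equality in (4) at $r=\sigma$, Assumption 2 reads $V_k\le G_k(\sigma)$. Hence $\rho_i\le\sigma\le a_0$. For the selected index, $S_k(a)=G_k(\rho_i)$. So Lemma 1 applies, and $s\le T-1$.

The least stage cost at time $t_{i+1}$ is at most $a_s$, whereby $\rho_{i+1}\le a_s$. Lemma 1 then gives

$$
\rho_{i+1}\le g^s(\rho_i),\qquad S_s(a)+G_\infty(\rho_{i+1})\le G_\infty(\rho_i). \tag{9}
$$

Since $\rho_0\le r_0$, it follows that $\rho_i\le r_{t_i}$ and $J\le G_\infty(r_0)$. Also, $S_s(a)\le G_T(\rho_i)\le G_T(r_{t_i})$. On the other hand, $(r_t)$ is a decoy by (4), and its first $T$ terms sum to $v$. So $\Gamma(v)\ge G_\infty(r_0)$ by Theorem 1. This proves (i) and (ii).

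If (8) fails at $r$, then the constant sequence $r$ is a decoy. By Theorem 1, every policy fails to converge on some problem with $V_\infty(0,\xi)\le Tr\le v$.

Now suppose that (8) holds. If $g(r)\ge r$, then $G_k(r)\ge kr$, and (4) gives $h_k(r)\ge(k-1)r$ for all $k\in[2:T]$. Therefore $g(r)<r$ on $(0,v/T]$. At least one of $r_0,\dots,r_{T-1}$ is at most $v/T$. From that index the orbit is non-increasing, and its limit is a fixed point of $g$, hence zero. Convergence under Policy B follows from (ii). ∎

**Remark 3.** If $h_k$ does not depend on $k$, then equality in (4) holds at $k=T$, and the proof goes through with $k=T$ throughout. Policy B then solves only the usual $T$-step problem with no terminal penalty. It differs from the standard scheme only in when it adopts a new solution.

## V. Performance loss under linear bounds

In this section $h_k(r)=(\gamma_k-1)r$, where $1\le\gamma_2\le\gamma_3\le\cdots$ are finite. Let $\lambda\ge0$ be the largest number such that

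$$
1+\lambda+\dots+\lambda^{k-1}\le\gamma_k\qquad\text{for all }k\in[2:T]. \tag{10}
$$

Note that $\lambda<1$ if and only if $\gamma_k<k$ for some $k\in[2:T]$.

**Corollary 2.** *If $\lambda\ge1$, then no policy guarantees finite cost, or convergence of the stage cost to zero, for all admissible problems with finite $V_\infty(0,\xi)$. If $\lambda<1$, then on all such problems Policy B with $g(r)=\lambda r$ satisfies*

$$
J\le\frac{V_\infty(0,\xi)}{1-\lambda^T},\qquad
\ell_t(x_t,u_t)\le\lambda^{\max\{0,\,t-T+2\}}\,V_\infty(0,\xi).
$$

*No policy guarantees a smaller ratio, or a faster exponential rate.*

*Proof.* The map $g(r)=\lambda r$ satisfies (4), so the upper bounds follow from Theorem 3. The remaining claims follow from Theorem 1 with the decoy $b_t=\lambda^t$. ∎

The system (6) is discontinuous. It is shown next that convexity does not improve the ratio.

**Theorem 4.** *Suppose that $\lambda>0$. Let $0<c<1/(1-\lambda^T)$ if $\lambda<1$, and let $c>0$ be arbitrary otherwise. There is a family of admissible problems with*

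- *common finite-dimensional linear time-invariant dynamics,*
- *a common positive definite quadratic stage cost, and*
- *polyhedral constraints, of which only one inequality varies with time,*

*such that every policy with preview $T$ has $J>c\,V_\infty(0,\xi)$ on some member. The dimension depends on $c$.*

*Proof.* Choose $\mu>0$ with $\mu^2<\min\{\lambda,1\}$, and $\eta\in(0,1)$. Choose an integer $d\ge\eta^{1-T}/(1-\eta)$. By (10), every sufficiently small $\delta>0$ satisfies

$$
(1+3\delta)\sum_{j=0}^{k-1}\mu^{2j}\le\gamma_k,\qquad k\in[2:T]. \tag{11}
$$

Let $x=(r,y^1,\dots,y^T)$ and $u=(z,p^1,\dots,p^T)$, with scalar $r,z$ and $y^j,p^j\in\mathbb R^d$. The dynamics are $x_{t+1}=u_t$, the initial state is $\xi=(1,0,\dots,0)$, and the stage cost is

$$
\delta|x|^2+z^2+\delta\sum_{j=1}^T|p^j|^2 .
$$

With vector inequalities read entrywise, the fixed constraints are

$$
x\ge0,\quad u\ge0,\quad z\le\mu r,\quad \mathbf 1'p^1\le z,\quad p^{j+1}\le\mu y^j\ \ (j\in[1:T-1]).
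$$

The time-varying constraint is

$$
z\ge\mu\,(r-e_{\theta_t}'y^T), \tag{12}
$$

where $\theta_t\in[1:d]$, and $e_1,\dots,e_d$ are the coordinate vectors.

*Admissibility.* Feasible strictly convex quadratic programs have minimizers, so Assumption 1 holds. For $x\ge0$,

$$
\sigma_t(x)=\delta|x|^2+z_*^2,\qquad z_*:=\mu\max\{0,\,r-e_{\theta_t}'y^T\}.
$$

At time $t+j$, for $j\in[0:T-1]$, apply $z=\mu^jz_*$ and $p^{j+1}=\mu^jz_*e_{\theta_{t+T}}$, with all other entries zero. These inputs are feasible. At time $t+T$ the right side of (12) is zero, so $u=0$ is feasible from then on. Adding the costs gives, for $k\ge 2$ and for $k=\infty$,

$$
V_k(t,x)\le\delta|x|^2+(1+3\delta)z_*^2\sum_{j=0}^{\min\{k,T\}-1}\mu^{2j}.
$$

With (11), this establishes Assumption 2. It also gives, for every $\theta$,

$$
V_\infty(0,\xi)\le\delta+(1+3\delta)\sum_{j=1}^{T}\mu^{2j}. \tag{13}
$$

*Cost of a policy.* Draw the $\theta_t$ independently and uniformly. The policy may be assumed to be feasible almost surely, since otherwise its expected cost is infinite. Put $m_t:=\mathbb E[r_t]/\mu^t\in[0,1]$.

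For $t<T$, the constraints force $y^T_t=0$, so $m_{t+1}=m_t=1$. For $t\ge T$, they give

$$
y^T_t\le\mu^{T-1}p^1_{t-T},\qquad \mathbf 1'p^1_{t-T}\le r_{t-T+1}.
$$

The input $p^1_{t-T}$ is independent of $\theta_t$. Taking expectations in (12) therefore yields

$$
m_{t+1}\ge m_t-m_{t-T+1}/d .
$$

If $m_{j+1}\ge\eta m_j$ for all $j<t$, then $m_{t-T+1}\le\eta^{1-T}m_t$, and the choice of $d$ gives $m_{t+1}\ge\eta m_t$. So $m_t\ge\eta^t$ by induction, and

$$
\mathbb E[J]\ge\sum_{t=1}^\infty(\mathbb E[r_t])^2\ge\sum_{t=1}^\infty(\eta\mu)^{2t}. \tag{14}
$$

As $\delta\to0$ and $\eta\to1$, the ratio of the right side of (14) to that of (13) tends to $1/(1-\mu^{2T})$. This exceeds $c$ when $\mu^2$ is close enough to $\min\{\lambda,1\}$. Some sequence $\theta$ then has the claimed property. ∎

## VI. Receding-horizon policy synthesis

From here on, $\gamma_k=\gamma$ for all $k$. Then (10) reduces to

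$$
1+\lambda+\dots+\lambda^{T-1}=\gamma, \tag{15}
$$

and $\lambda<1$ if and only if $T>\gamma$. The choice of preview is considered first, followed by unknown $\gamma$, and then inexact forecasts.

**Corollary 3.** *Let $\gamma>1$ and $\bar\beta>0$. There is a policy with preview $T\ge2$ such that $J\le(1+\bar\beta)V_\infty(0,\xi)$ on all admissible problems if and only if (2) holds. The same is true for the class of admissible LQR problems with polyhedral constraints and unrestricted dimension.*

*Proof.* Put $q:=\bar\beta/(1+\bar\beta)$. By Corollary 2 and Theorem 4, such a policy exists if and only if $\lambda\le q^{1/T}$. By (15), this is equivalent to $\gamma\le(1-q)/(1-q^{1/T})$, which rearranges to (2). ∎

**Remark 4.** For $\gamma=100$, the least preview that guarantees convergence is $101$, and the least that guarantees a loss of at most $10\%$ is $263$. The bound (3) for the standard scheme requires $460$ and $697$, respectively.

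The following policy does not use $\gamma$. Like the standard scheme, it solves one $T$-step problem at each time. Its acceptance test has the form of the relaxed Lyapunov inequality in [6], [11], with a coefficient computed from the observed costs.

**Policy C.** Adopt a $T$-step plan, with stage costs $a$ and value $v_0$, and start to apply it. After $j\ge1$ steps, compute a new $T$-step plan, with value $v_j$. For $j\ge0$, let $\hat\gamma_j\ge1$ be the least number such that $v_i\le\hat\gamma_ja_i$ for all $i\in[0:j]$. Let $\lambda_j\ge0$ solve (15) with $\hat\gamma_j$ in place of $\gamma$. If $j\ge1$ and

$$
(1-\lambda_j^T)\,S_j(a)\le v_0-v_j, \tag{16}
$$

then adopt the new plan and reset $j$ to zero. Otherwise, continue with the old plan.

**Theorem 5.** *For every $\gamma\in[1,T)$, and every problem that is admissible for $\gamma$ and has $V_\infty(0,\xi)$ finite, Policy C is well defined and satisfies $J\le V_\infty(0,\xi)/(1-\lambda^T)$. It is therefore optimal for all such $\gamma$ simultaneously.*

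*Proof.* By Assumption 2, $v_i\le\gamma a_i$. Hence $\lambda_0\le\lambda_1\le\dots\le\lambda<1$. It is shown first that (16) holds for some $j\in[1:T-1]$.

For $j\in[1:T]$ and $\mu\in[0,1)$, put

$$
\pi_j(\mu):=\frac{1+\dots+\mu^{j-1}}{1+\dots+\mu^{T-1}}=\frac{1-\mu^j}{1-\mu^T},
$$

which is non-increasing in $\mu$. By the definition of $\hat\gamma_j$, one has $a_j\ge\pi_1(\lambda_j)v_j$. In particular, $S_1(a)\ge\pi_1(\lambda_0)v_0$.

Suppose that $S_j(a)\ge\pi_j(\lambda_{j-1})v_0$, and that (16) fails at $j$. With $\mu=\lambda_j$,

$$
\begin{aligned}
S_{j+1}(a)&>S_j(a)+\pi_1(\mu)\big(v_0-(1-\mu^T)S_j(a)\big)\\
&=\mu S_j(a)+\pi_1(\mu)v_0\;\ge\;\big(\mu\pi_j(\mu)+\pi_1(\mu)\big)v_0=\pi_{j+1}(\mu)v_0 .
\end{aligned}
$$

Failure at every $j\in[1:T-1]$ would thus give $S_T(a)>v_0$, whereas $S_T(a)=v_0$. So a new plan is adopted before the old one is exhausted.

At each adoption, (16) and $\lambda_j\le\lambda$ give $(1-\lambda^T)S_j(a)\le v_0-v_j$. Summation yields $(1-\lambda^T)J\le V_T(0,\xi)$. ∎

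Finally, suppose that the dynamics are previewed exactly, but the stage costs are only forecast. Fix accuracies $1=w_0\ge w_1\ge\dots\ge w_{T-1}>0$, and put $w_j:=0$ for $j\ge T$. At time $t$ the policy receives functions $\hat\ell_{t,j}$ such that

$$
w_j\hat\ell_{t,j}\le\ell_{t+j}\le\hat\ell_{t,j},\qquad j\in[0:T-1]. \tag{17}
$$

The forecasts may be revised arbitrarily, subject to (17). It is assumed that the weighted $T$-step cost $\sum_jw_j\hat\ell_{t,j}$ has a minimizer whenever its infimum is finite. The role of the preview length is now played by $\sum_jw_j$.

**Theorem 6.** *Let $\hat\lambda\ge0$ solve $\sum_jw_j\hat\lambda^j=\gamma$.*

*(i) If $\sum_jw_j>\gamma$, then there is a policy such that, for all admissible problems and all forecasts as above,*

$$
J\le\frac{V_\infty(0,\xi)}{\gamma(1-\hat\lambda)}. \tag{18}
$$

*(ii) Suppose also that $w_{i+j}\le w_iw_j$ for all $i,j$. If $\sum_jw_j>\gamma$, then no policy guarantees a smaller ratio than (18). If $\sum_jw_j\le\gamma$, then no policy guarantees convergence of the stage cost to zero.*

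*Proof.* (i) Take $V_\infty(0,\xi)$ finite and $g(r)=\hat\lambda r$, noting that $\hat\lambda<1$. At a re-planning time, minimize the weighted forecast cost. Let $\gamma\rho$ be the minimum, and let $a$ be the unweighted forecast stage costs of the minimizer. By (17) and Assumption 2, $\gamma\rho\le V_T\le\gamma\sigma$, so $\rho\le\sigma\le a_0$. Summation by parts gives

$$
\sum_{k=1}^T(w_{k-1}-w_k)\big(S_k(a)-G_k(\rho)\big)=\sum_{j=0}^{T-1}w_j(a_j-\hat\lambda^j\rho)=0 .
$$

The weights on the left are non-negative, the last one is positive, and the first term is non-negative. Hence $S_k(a)\le G_k(\rho)$ for some $k\in[2:T]$.

Apply the first $s$ inputs, with $s$ as in Lemma 1. True costs do not exceed their forecasts. So the cost incurred is at most $S_s(a)$, and the next value of $\rho$ is at most $a_s$. Thus (9) holds, and $J\le G_\infty(\rho_0)=\rho_0/(1-\hat\lambda)$. Since $\gamma\rho_0\le V_\infty(0,\xi)$, this proves (18).

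(ii) Use the dynamics in (6). Say that slot $j$ *matches* at time $t$ if $y_j=\theta_{t+T-j}$. Let $j(t,x)$ be the largest matching slot, or zero if there is none, and define

$$
\ell_t(x,u):=\hat\lambda^t\,z\,w_{j(t,x)} .
$$

If $j(t,x)=0$, the input $u_t=\theta_{t+T}$ creates a match in slot one. A match moves up one slot per step, and sets $z$ to zero once it has reached slot $T$. So with $j=j(t,x)$,

$$
V_\infty(t,x)\le\hat\lambda^tz\sum_{i\ge0}w_{j+i}\hat\lambda^i\le\hat\lambda^tz\,w_j\gamma=\gamma\sigma_t(x).
$$

The problem is therefore admissible, and $V_\infty(0,\xi)\le\gamma$.

Define $\hat\ell_{t,i}$ by the formula for $\ell_{t+i}$, but ignoring matches in slots $1,\dots,i$. This forecast satisfies (17), and it depends only on $\theta_0,\dots,\theta_{t+T-1}$. As in Theorem 1, the sequence $\theta$ can then be chosen so that the policy almost surely never obtains a match. It pays $\hat\lambda^t$ at every time $t$, and both claims follow. ∎

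## VII. Conclusion

Under cost controllability, the best cost that can be guaranteed with finite model preview is the largest total of a scalar sequence that respects the controllability bounds in every preview window. For a constant factor $\gamma$, this gives the necessary and sufficient preview (2). The optimum is reached by the ordinary finite-horizon problem together with a test for when to adopt its solution. The exact value remains open for convex problems of fixed dimension, for forecast accuracies that are not submultiplicative, and for inexact preview of the dynamics.

## References

[1] J. Sun and M. Cantoni, "On receding-horizon approximation in time-varying optimal control," arXiv:2305.06010, 2023.

[2] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optim. Theory Appl.*, vol. 57, pp. 265–293, 1988.

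[3] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *Adv. Neural Inf. Process. Syst.*, vol. 34, pp. 5174–5185, 2021.

[4] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, no. 5, pp. 546–558, 2005.

[5] S. E. Tuna, M. J. Messina, and A. R. Teel, "Shorter horizons for model predictive control," in *Proc. American Control Conf.*, 2006.

[6] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[7] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.*, vol. 48, no. 2, pp. 1206–1228, 2009.

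[8] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, no. 8, pp. 4938–4962, 2010.

[9] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control: Theory and Algorithms*, 2nd ed. Springer, 2017.

[10] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, pp. 14–21, 2014.

[11] J. Pannek and K. Worthmann, "Stability and performance guarantees for model predictive control algorithms without terminal constraints," *Z. Angew. Math. Mech.*, vol. 94, no. 4, pp. 317–330, 2014.

[12] M. Alamir, "Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints," *Automatica*, vol. 75, pp. 288–292, 2017.

[13] Y. Li, A. Karapetyan, J. Lygeros, K. H. Johansson, and J. Mårtensson, "Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond," arXiv:2211.06187, 2022.

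[14] "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277, 2026.

[15] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," *Adv. Neural Inf. Process. Syst.*, vol. 33, 2020.

[16] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoret. Comput. Sci.*, vol. 84, no. 1, pp. 127–150, 1991.

## Appendix

*Proof of Lemma 1.* The hypothesis $S_k(a)\le G_k(r)$ gives $s\le k-1$. Further, $S_s(a)\ge G_s(r)$. For $s=1$ this is the hypothesis $a_0\ge r$, and otherwise it follows from minimality of $s$. Subtracting it from $S_{s+1}(a)\le G_{s+1}(r)$ gives $a_s\le g^s(r)$. Since $g$ and $G_\infty$ are non-decreasing,

$$
S_s(a)+G_\infty(a_s)=S_{s+1}(a)+G_\infty(g(a_s))\le G_{s+1}(r)+G_\infty(g^{s+1}(r))=G_\infty(r).\qquad∎
$$

*Proof of Lemma 2.* Put $H:=h_2+\dots+h_T$. Let $\mathcal G$ be the set of functions $g$ on $[0,\infty)$ with $g(0)=0$ and

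$$
0\le g(r')-g(r)\le H(r')-H(r)\qquad\text{for all }r\le r' .
$$

This set is non-empty and convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence.

For $g\in\mathcal G$ and $k\ge2$, the function $G_{k-1}$ is the identity plus a continuous non-decreasing function that vanishes at zero. So its inverse is increasing, $1$-Lipschitz, and zero at zero. It follows that

$$
\mathcal Tg:=\min_{k\in[2:T]}G_{k-1}^{-1}\circ h_k
$$

belongs to $\mathcal G$.

The map $\mathcal T$ is continuous. Indeed, $G_{k-1}$ depends continuously on $g$, and if $P,\tilde P$ are two such functions, the Lipschitz property gives

$$
|\tilde P^{-1}(y)-P^{-1}(y)|\le|P(P^{-1}(y))-\tilde P(P^{-1}(y))| .
$$

By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point $g$. For each $r$, this means that $G_{k-1}(g(r))\le h_k(r)$ for all $k\in[2:T]$, with equality for some $k$. Since $G_k(r)=r+G_{k-1}(g(r))$, this is (4). ∎
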